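# An Optimal Linear Rate for Distributed Optimization with Arbitrarily Many Coupling Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many price updates are needed to solve a distributed convex problem with coupling constraints. The answer depends on the total load $\kappa$ that one joint decision can place on the normalized constraints, and not on how many constraints there are. We design an algorithm that reaches accuracy $\varepsilon$ in $O(1+\kappa\ln(1+R/\varepsilon))$ rounds, where $R$ bounds the $\ell_1$ norm of the multipliers. It needs no strong convexity, smoothness or error bound, and its messages contain $O(\kappa)$ numbers when the agents can bound their own loads. A matching lower bound holds for all randomized price-based algorithms, already on linear programs. For $d$ affine equalities and any number of nonlinear inequalities with Slater margin $\gamma$ and Euclidean variation $\rho$, one can take $\kappa=4d+\rho^2/\gamma^2$. With strongly convex costs and Lipschitz constraints, the linear rate is also non-ergodic.

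## I. Introduction

In a coupling-constraint problem (CCP), agents with private costs and private feasible sets share a collection of resources. The standard way to coordinate them is through prices. Each agent minimizes its cost plus the price of what it uses, and the prices are then revised [1]. Every revision requires local optimization and communication, so the basic question is how many revisions are needed.

The number $m$ of coupling inequalities is often very large. A dispatch model may have a limit for every line under every contingency, and a routing model has one for every link. However, a single operating plan may bring only a few of them close to their limits. Which ones matter at the optimum is not known in advance.

For nonlinear inequality couplings, distributed algorithms have been shown to converge asymptotically [2] or at an ergodic rate $O(1/N)$ [3], where $N$ counts iterations. Qiu, Qian, Lin and Shamash [4] assume strongly convex costs, Lipschitz constraints, compact local sets and Slater's condition. They give a non-ergodic bound $O(1/N^2)+O(1/N)$. Linear rates are known under more structure, such as smooth strongly convex costs with affine constraints [5], [6], or local quadratic growth of the dual function [7].

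Even with a central coordinator, the general bounds fall into two groups. Cutting-plane methods need $O(m\ln(1/\varepsilon))$ rounds, which is optimal when only the dimension is restricted [8], [9]. They are therefore used when constraints are few [10]. Methods that are almost independent of $m$ are polynomial in $1/\varepsilon$. Multiplicative price updates give $\varepsilon^{-2}$ [11], with a lower bound in [12]. Recent methods for the $\ell_1$ ball give $\widetilde O(\varepsilon^{-1})$ for dual functions that are Lipschitz in the Euclidean norm [13], [14], and $\widetilde O(\varepsilon^{-1/3})$ for smooth ones [14], [15]. We know of no earlier bound for general convex costs that is both independent of $m$ and logarithmic in $1/\varepsilon$.

This paper proves such a bound and shows that it is optimal. Write the couplings as $u(x)\le\mathbf 1$, and let $\kappa$ bound the total load $\sum_j[u_j(x)]_+$. When there are at least $\kappa$ constraints, the minimax number of rounds is
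$$\Theta\big(\kappa\ln(1+R/\varepsilon)\big)$$
for all $\kappa\ge2$ and $\varepsilon\le\kappa R/200$, with absolute constants. The assumptions of [4] already imply a value of $\kappa$ in which $m$ does not appear. Hence that problem class admits a linear non-ergodic rate, and strong convexity can be dropped if the agents may average their responses.

Without strong convexity, a nearly optimal decision need not reveal the active constraints, and our algorithm never identifies them. At each accuracy it selects $O(\kappa)$ constraints on which the prices are localized by volume. The remaining prices are handled by an exponential prior. The selection may change completely from one accuracy to the next. We show that this change, and all the unselected constraints together, cost only $O(\kappa)$ rounds.

Several ingredients are borrowed. The phases follow level methods [16]. The selection rule is related to gap-based screening [17] and constraint generation [18]. Centers of log-concave priors appear in [19], and shifting a prior to a target is the PAC-Bayes margin argument [20]. The messages are compressed as in [21], [22]. The lower bound adapts the nested boxes of [8] and the bit-guessing argument of [23], with guard terms like those in [9].

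Section II states the problem, and Section III constructs the algorithm. Section IV proves the upper bound, Section V proves the lower bound, and Section VI concludes.

**Notation:** Vector inequalities and the positive part $[\cdot]_+$ are componentwise. We write $g^+=[g]_+$ and $g^-=[-g]_+$. The all-one vector is $\mathbf 1$, and $\operatorname{supp}z=\{j:z_j\neq0\}$. For an index set $J$ with complement $J^c$, $y_J$ is the corresponding subvector and $K_J=\{y_J:y\in K\}$.

## II. Problem Formulation

Let $n$ agents communicate over a connected undirected graph of diameter $D$. They wish to solve
$$\min_{x\in X}\ f(x)=\sum_{i=1}^nf_i(x_i)\quad\text{s.t.}\quad u(x)=\sum_{i=1}^nu_i(x_i)\le\mathbf 1,\tag{1}$$
where $X=X_1\times\dots\times X_n$ and $u_i:X_i\to\mathbb R^M$.

**Assumption 1.** Each $X_i$ is compact and convex. The function $f_i$ and the components of $u_i$ are finite, convex and lower semicontinuous on $X_i$. Problem (1) is feasible, with optimal value $f^*$.

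**Assumption 2.** A number $\kappa\ge1$ is known such that $\|[u(x)]_+\|_1\le\kappa$ for all $x\in X$.

The following local form of Assumption 2 is needed only for short messages.

**Assumption 3.** Agent $i$ can compute a vector $a_i(x_i)\ge0$ such that, for all $x\in X$,
$$u(x)\le\sum_ia_i(x_i),\qquad\sum_i\|a_i(x_i)\|_1\le\kappa .$$

For example, suppose that $n$ unit flows are routed over paths of at most $H$ links, each of capacity at least $C_0$. Then $a_i=u_i$ and $\kappa=\max\{1,nH/C_0\}$ are valid for a network of any size. At the other extreme, any $M$ bounded constraints can be rescaled so that $\kappa\le2M$.

Fix $R>0$. We measure the error of $x\in X$ by
$$E(x)=f(x)-f^*+R\,\|[u(x)-\mathbf 1]_+\|_\infty .$$
If (1) has a Lagrange multiplier $y^*$ with $\|y^*\|_1\le R/2$, then $f(x)-f^*\ge-\frac R2\|[u(x)-\mathbf 1]_+\|_\infty$. In that case $E(x)\le\varepsilon$ implies
$$|f(x)-f^*|\le\varepsilon,\qquad\|[u(x)-\mathbf 1]_+\|_\infty\le2\varepsilon/R.\tag{2}$$

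A *response* to a price $z\ge0$ is any $x$ with
$$x_i\in\operatorname*{argmin}_{X_i}\{f_i+\langle z,u_i\rangle\}\quad\text{for every }i.$$
In one *round*, a price is sent down a fixed breadth-first spanning tree, every agent computes one response, and the results are aggregated at the root. A round takes at most $2D$ neighbor exchanges. As usual in oracle complexity, computation on data already collected is not counted.

The CCP of [4] is
$$\min_{x\in X}f(x)\quad\text{s.t.}\quad e(x)=\sum_i(B_ix_i-b_i)=0_d,\qquad h(x)=\sum_ih_i(x_i)\le0_m.\tag{3}$$
Slater's condition puts it in the form (1) with a load bound that does not involve $m$.

**Proposition 1.** Let $\bar x$ be feasible for (3), with $h(\bar x)\le-\gamma\mathbf 1$ and $\gamma>0$. Let $q\ge1$, and let $\rho_i,W>0$ satisfy
$$\|[h_i(x_i)-h_i(\bar x_i)]_+\|_q\le\rho_i,\qquad\|e(x)\|_\infty\le W\qquad(x\in X).$$
Put $\rho=\sum_i\rho_i$. Then (3) is equivalent to (1) with
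$$u(x)=\Big(\mathbf 1+\tfrac q\gamma h(x),\ \mathbf 1+\tfrac1We(x),\ \mathbf 1-\tfrac1We(x)\Big),$$
and Assumption 2 holds with $\kappa=\max\{1,\,4d+(\rho/\gamma)^q\}$. If each agent knows its own $\bar x_i$ and these constants, Assumption 3 holds as well.

*Proof.* The equivalence is immediate. Let $\lambda_i=\rho_i/\rho$. On the first $m$ rows define
$$a_i(x_i)=\Big[\tfrac q\gamma\big(h_i(x_i)-h_i(\bar x_i)\big)-(q-1)\lambda_i\mathbf 1\Big]_+ .$$
Since $h(\bar x)\le-\gamma\mathbf 1$, we have $u\le\sum_ia_i$ on these rows. Bernoulli's inequality gives $[1+q(t-1)]_+\le[t]_+^q$ for all real $t$. Applying it to the entries of $(h_i(x_i)-h_i(\bar x_i))/(\gamma\lambda_i)$ yields $\|a_i\|_1\le\lambda_i(\rho/\gamma)^q$.

On the other $2d$ rows, $u_j\le2$. There we set the entries of $a_1$ to $2$ and those of the other $a_i$ to $0$. Summing over $i$ proves both claims. ∎

Under the assumptions of [4], one may take $q=2$ and $\rho_i=l_h\operatorname{diam}(X_i)$, where $l_h$ is the Lipschitz constant of $h_i$.

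## III. Algorithm Development

We first describe the information that the root collects and the certificate that it provides. We then give the rule for choosing prices.

### A. Dual Problem

Define
$$L(x,y)=f(x)+\langle y,u(x)-\mathbf 1\rangle,\qquad G(y)=-\min_{x\in X}L(x,y),$$
and let $Y=\{y\ge0:\|y\|_1\le R\}$. Weak duality gives $G(y)\ge-f^*$ for every $y\ge0$.

The root does not need all of $u(x)$. A *report* on a response $x$ to $z$ consists of $f(x)$ and a vector $w$ such that
$$w\ge u(x),\qquad w_j=u_j(x)\ \ (j\in\operatorname{supp}z),\qquad\|[w-\tfrac14\mathbf 1]_+\|_1\le\kappa.\tag{4}$$
Under Assumption 2, $w=u(x)$ is a report. Under Assumption 3, a much shorter one is available.

**Proposition 2.** Under Assumption 3, a report can be collected by sending at most $1+|\operatorname{supp}z|+\lceil4\kappa\rceil$ numbers, with their indices, over each tree edge.

*Proof.* The values $f(x)$ and $u_j(x)$, $j\in\operatorname{supp}z$, are summed exactly. For the other rows we use the summary of [21], [22].

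Let $k=\lceil4\kappa\rceil$. Node $i$ adds $a_i(x_i)$ to the vectors received from its children. Let $t_i$ be the $(k+1)$st largest entry of the sum, or $0$ if there is none. The node subtracts $t_i\mathbf 1$ and forwards the positive part, which has at most $k$ nonzero entries.

This step lowers each entry by at most $t_i$ and lowers the total mass by at least $(k+1)t_i$. Hence $\sum_it_i\le\kappa/(k+1)\le1/4$. The vector $\hat a$ produced by the root therefore satisfies
$$\sum_ia_i-\tfrac14\mathbf 1\le\hat a\le\sum_ia_i .$$
Set $w_j=\hat a_j+1/4$ for $j\notin\operatorname{supp}z$. Then $w\ge u(x)$ and $[w-\frac14\mathbf 1]_+\le\sum_ia_i$, which gives (4). ∎

Let $z^t$, $x^t$ and $w^t$ be the prices, responses and reports obtained so far. By (4), the affine function
$$\ell_t(y)=-f(x^t)+\langle\mathbf 1-w^t,y\rangle$$
satisfies $\ell_t\le G$ on $\mathbb R^M_+$ and $\ell_t(z^t)=G(z^t)$. The root maintains
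$$\widehat G=\max_t\ell_t,\qquad\overline G=\min_t\ell_t(z^t),\qquad\underline G=\min_{y\in Y}\widehat G(y),\qquad\Gamma=\overline G-\underline G .$$
As reports accumulate, $\overline G$ and $\Gamma$ do not increase, and $\underline G$ does not decrease.

Linear programming duality gives weights $\theta_t\ge0$ with $\sum_t\theta_t=1$ such that $\bar\ell=\sum_t\theta_t\ell_t$ satisfies $\min_Y\bar\ell=\underline G$. Define
$$\hat x=\sum_t\theta_tx^t,\qquad J=\Big\{j:\sum_t\theta_tw^t_j>\tfrac12\Big\},\qquad K=\{y\in Y:\widehat G(y)\le\overline G\}.\tag{5}$$
Agent $i$ can form $\hat x_i$ from the weights and its own responses.

**Proposition 3.** We have $E(\hat x)\le\Gamma$ and $|J|\le4\kappa$. Moreover, $\|y_{J^c}\|_1\le2\Gamma$ for every $y\in K$.

*Proof.* By convexity and (4), $L(\hat x,y)\le-\bar\ell(y)\le-\underline G$ for all $y\in Y$. The maximum of the left side over $Y$ is $E(\hat x)+f^*$. Since $\overline G\ge-f^*$, this gives $E(\hat x)\le\Gamma$.

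The last condition in (4) is preserved under convex combinations. Each $j\in J$ contributes more than $1/4$ to it, so $|J|\le4\kappa$.

Finally, let $y\in K$, and obtain $y'\in Y$ by setting the entries of $y$ outside $J$ to zero. The slopes of $\bar\ell$ outside $J$ are at least $1/2$. Thus
$$\overline G\ge\bar\ell(y)\ge\bar\ell(y')+\tfrac12\|y_{J^c}\|_1\ge\underline G+\tfrac12\|y_{J^c}\|_1 .\qquad∎$$

### B. Distributed Algorithm

The first price is $z=0$, after which $\Gamma\le\kappa R$ by (4). Let $\varepsilon_s=\kappa R(3/4)^s$. Phase $s=0,1,\dots$ starts with $\Gamma\le\varepsilon_s$ and ends as soon as $\Gamma\le\varepsilon_{s+1}$.

At the start of the phase, set
$$\eta=\frac{\varepsilon_s}{8\kappa},\qquad r=\min\{R,2\varepsilon_s\}.\tag{6}$$
Compute $K$ and $J$ from (5), and replace $J$ by $\emptyset$ if $r=R$. These objects stay fixed during the phase. By Proposition 3,
$$\|y_{J^c}\|_1\le r\qquad(y\in K).\tag{7}$$

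The root maintains a probability measure $\pi$ on $\mathbb R^M_+$. Initially, $\pi$ is the law of a random vector $v$ with the following independent parts:
$$v_J\text{ uniform on }K_J+[0,\eta]^J,\qquad v_j\text{ exponential with mean }\eta/5\quad(j\notin J).\tag{8}$$
Later it is conditioned on halfspaces, so its density remains log-concave.

Call $c$ a *center* of $\pi$ if every closed halfspace containing $c$ has probability at least $1/3$. For a log-concave density, every halfspace containing the mean has probability at least $1/e$ [24, Lemma 5.12]. Hence the mean is a center. Every center lies in the closed convex support of $\pi$.

A center is turned into a price by rounding down:
$$z_j=\eta\,\big[\lfloor c_j/\eta\rfloor-1\big]_+ .\tag{9}$$
Consequently,
$$0\le c-z\le2\eta\mathbf 1,\qquad c_j-z_j\ge\eta\ \text{ and }\ z_j\ge\eta\quad(j\in\operatorname{supp}z).\tag{10}$$
This shift makes the prices sparse. It is also the reason that no lower bound on $u$ is needed.

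**Algorithm 1: Load-based price coordination**

1. Run one round with $z=0$.
2. For $s=0,1,\dots$, skip phase $s$ if $\Gamma\le\varepsilon_{s+1}$. Otherwise initialize $\eta,r,K,J,\pi$ as above and repeat the following steps.
   - **(a)** Choose a center $c$ of $\pi$, and compute $z$ by (9).
   - **(b)** If $\|z_{J^c}\|_1>r$, let $g$ be the indicator vector of $(\operatorname{supp}z)\setminus J$ and go to (e).
   - **(c)** Run one round with price $z$, obtain a report $w$, and update $\Gamma$. If $\Gamma\le\varepsilon_{s+1}$, end the phase.
   - **(d)** Set $g_j=1-w_j$ for $j\in\operatorname{supp}z$, and $g_j=\min\{1-w_j,0\}$ otherwise.
   - **(e)** Make a *cut*: condition $\pi$ on $\{v:\langle g,v-c\rangle\le0\}$.
3. When $\Gamma$ is as small as desired, broadcast the weights $\theta_t$ and output $\hat x$.

Coordinates outside $J$ that no cut has touched remain independent with mean $\eta/5$. They need not be represented when the mean of $\pi$ is computed. The slack between $1/3$ and $1/e$ allows the mean to be estimated by sampling, as in [25]. We do not analyze that arithmetic cost.

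## IV. Convergence Analysis

### A. Volume Estimates

For a nonempty compact convex set $K\subset\mathbb R^M_+$, define
$$V(K,J,\eta)=\operatorname{vol}_{|J|}\big(\eta^{-1}K_J+[0,1]^J\big),$$
with $V=1$ if $J=\emptyset$. This quantity is at least $1$ and is monotone in $K$. The first lemma bounds the cost of changing the scale and the selected constraints.

**Lemma 1.**

(a) For $0<\lambda\le1$ and $y_0\in K$,
$$V(K,J,\lambda\eta)\le\lambda^{-|J|}V(K,J,\eta),$$
$$V(K,J,\eta)\le\lambda^{-|J|}V\big(y_0+\lambda(K-y_0),J,\eta\big).$$

(b) If $\|y_{J^c}\|_1\le r$ on $K$, then for every index set $J'$,
$$V(K,J',\eta)\le e^{r/\eta+|J'|}\,V(K,J,\eta).$$

*Proof.* Both inequalities in (a) follow from translation invariance and the inclusion $A+[0,1]^J\subset\lambda^{-1}(\lambda A+[0,1]^J)$.

For (b), let $I=J\cup J'$, and write $Q^S=\eta^{-1}K_S+[0,1]^S$ for any index set $S$. The body $Q^I$ projects onto $Q^{J'}$, and each fiber contains a unit cube. Hence $\operatorname{vol}Q^{J'}\le\operatorname{vol}Q^I$. On the other hand,
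$$Q^I\subset Q^J\times\{v\in\mathbb R_+^{I\setminus J}:\|v\|_1\le t\},\qquad t=r/\eta+|J'| .$$
The second factor has volume $t^k/k!\le e^t$, where $k=|I\setminus J|$. ∎

The next lemma shows that all the unselected constraints together cost only the term $5r/\eta$. It uses Harris's inequality [26]: if $\xi$ has independent real components and $A_1,\dots,A_T$ are coordinatewise decreasing events, then $\Pr(\bigcap_tA_t)\ge\prod_t\Pr(A_t)$.

**Lemma 2.** Let $\alpha$ be the value of $\overline G$ at the start of phase $s$. Consider a moment when $T$ cuts have been made in this phase and still $\Gamma>\varepsilon_{s+1}$. Using the current model, put $K(\beta)=\{y\in Y:\widehat G(y)\le\beta\}$. Then $K(\alpha)\ne\emptyset$, and
$$\ln V(K(\alpha),J,\eta)\le\ln V(K,J,\eta)+\frac{5r}\eta+|J|\ln3-\frac T6 .\tag{11}$$

*Proof.* We have $\underline G\ge\alpha-\varepsilon_s$, $\overline G\le\alpha$ and $\Gamma>3\varepsilon_s/4$. Therefore
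$$\overline G>\alpha-\tfrac14\varepsilon_s,\qquad\underline G<\alpha-\tfrac34\varepsilon_s.\tag{12}$$
In particular, $K'=K(\alpha-\varepsilon_s/2)$ is a nonempty subset of $K$.

*Step 1: one cut.* Consider any of the $T$ cuts, with data $c,z,g$. By construction, $\operatorname{supp}g^+\subset\operatorname{supp}z$. We claim that
$$\langle g,y-z\rangle<-2\eta\|g^-\|_1\qquad(y\in K').\tag{13}$$

For a cut from step (b), $g^-=0$, and (7) gives $\langle g,y\rangle\le r<\langle g,z\rangle$.

For a cut from step (d), let $\ell$ be the affine function of its report. The vector $g$ is obtained from $\mathbf 1-w$ by lowering only entries for which $y_j-z_j=y_j\ge0$. Since $\ell(z)\ge\overline G$, (12) gives
$$\langle g,y-z\rangle\le\ell(y)-\ell(z)<-\tfrac14\varepsilon_s=-2\eta\kappa .$$
Also $\|g^-\|_1=\|[w-\mathbf 1]_+\|_1\le\kappa$. This proves (13), which in turn shows that $g\ne0$.

By (10), $\langle g,c-z\rangle\ge\eta\|g^+\|_1-2\eta\|g^-\|_1$. Subtracting this from (13), we obtain, for all $y\in K'$ and $\xi\ge0$,
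$$\langle g,y+\xi-c\rangle\le\langle g^+,\xi-\eta\mathbf 1\rangle.\tag{14}$$

*Step 2: all cuts.* Let $\pi_0$ be the measure (8), and let $Z$ be the intersection of the $T$ retained halfspaces. Each cut removes at least one third of the remaining probability, so
$$\pi_0(Z)\le(2/3)^T.\tag{15}$$

For a lower bound, regard the normals $g^1,\dots,g^T$ of this run as fixed. Let $\xi_j$, $j\notin J$, be independent exponentials with mean $\eta/5$, and define
$$A_t=\Big\{\xi\in\mathbb R_+^{J^c}:\sum_{j\notin J}[g^t_j]_+(\xi_j-\eta)\le0\Big\}.$$
Markov's inequality gives $\Pr(A_t)\ge4/5$. These events are decreasing, so $A=\bigcap_tA_t$ has probability at least $(4/5)^T$.

Take any $v_J\in K'_J+[0,\eta]^J$, and choose $y\in K'$ with $v_J-y_J\in[0,\eta]^J$. By (14), the section of $Z$ over $v_J$ contains $y_{J^c}+A$. Under the product exponential law, this translate has probability
$$e^{-5\|y_{J^c}\|_1/\eta}\Pr(A)\ge e^{-5r/\eta}(4/5)^T .$$
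Integrating over $v_J$ and using (15) gives
$$\frac{V(K',J,\eta)}{V(K,J,\eta)}\,e^{-5r/\eta}\Big(\frac45\Big)^T\le\Big(\frac23\Big)^T.\tag{16}$$

*Step 3: change of level.* Let $y_0$ minimize $\widehat G$ on $Y$. By (12) and convexity, $y_0+\frac13(K(\alpha)-y_0)\subset K'$. Lemma 1(a) then gives $V(K(\alpha),J,\eta)\le3^{|J|}V(K',J,\eta)$. Together with (16) and $\ln(6/5)>1/6$, this proves (11). ∎

### B. Convergence Rate

**Theorem 1.** Suppose that Assumptions 1 and 2 hold. For every $\varepsilon>0$, Algorithm 1 reaches $E(\hat x)\le\Gamma\le\varepsilon$ after at most
$$1+C\kappa\ln(1+R/\varepsilon)$$
rounds, where $C=4128$. Every posted price has at most $20\kappa$ nonzero entries and $\ell_1$ norm at most $2R$. Under Assumption 3, each round sends $O(\kappa)$ numbers and indices over each tree edge.

*Proof.* The left side of (11) is nonnegative, so every phase ends. Let $T_s$ be the number of cuts in phase $s$. This phase uses at most $T_s+1$ rounds.

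Attach the index $s$ to the objects fixed in that phase, and put
$$V_s=V(K_s,J_s,\eta_s),\qquad p_s=r_s/\eta_s=8\kappa\min\{R/\varepsilon_s,2\}.$$
Then $8\le p_s\le16\kappa$. The set $J_s$ is empty unless $p_s=16\kappa$, so $|J_s|\le p_s/4$. Also $J_0=\emptyset$, so $V_0=1$.

Let $s^*$ be the last phase with $\varepsilon_s>\varepsilon$ that is not skipped. If there is none, the first round suffices. Otherwise $\Gamma\le\varepsilon$ after phase $s^*$. For $s\le s^*$, the gap is positive at the start of phase $s$, so $K_s\neq\emptyset$.

Let $s<s^*$, and apply Lemma 2 just before the last round of phase $s$. Since $K_{s+1}\subset K(\alpha)$,
$$\ln V(K_{s+1},J_s,\eta_s)\le\ln V_s+5p_s+2|J_s|-T_s/6 .$$
This also holds for a skipped phase, where $T_s=0$ and $K_{s+1}=K_s$.

The set $K_{s+1}\subset K_s$ satisfies (7) with $J_s$ and $r_s$. Lemma 1(b), followed by Lemma 1(a) with $\lambda=3/4$, gives
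$$\ln V_{s+1}\le\ln V(K_{s+1},J_s,\eta_s)+p_s+2|J_{s+1}| .$$
Combining the two estimates,
$$T_s\le6(\ln V_s-\ln V_{s+1})+36p_s+12|J_s|+12|J_{s+1}|.\tag{17}$$
By Lemma 2, (17) also holds for $s=s^*$ if we put $V_{s^*+1}=1$ and $J_{s^*+1}=\emptyset$. The volume terms telescope, and hence
$$\sum_{s\le s^*}(T_s+1)\le43\sum_{s\le s^*}p_s .$$

For every $t>0$,
$$\ln(1+t)-\ln(1+\tfrac34t)\ge\frac{t}{4(1+t)}\ge\frac{\min\{t,2\}}{12}.$$
Taking $t=R/\varepsilon_s$ and summing gives $\sum_{s\le s^*}p_s\le96\kappa\ln(1+R/\varepsilon)$. This proves the bound on the number of rounds.

A price posted in step (c) has $\|z_{J^c}\|_1\le r$, and its nonzero entries are at least $\eta$. Thus $|\operatorname{supp}z|\le|J|+r/\eta\le20\kappa$. Since $c_J\in K_J+[0,\eta]^J$, (10) gives $z_J\le y_J$ for some $y\in K$. Hence $\|z\|_1\le R+r\le2R$. Proposition 2 now gives the message bound. ∎

**Remark 1.** The bound on $\Gamma$ does not use the identity $\ell_t(z^t)=G(z^t)$. If the local problems are solved with total error at most $\nu$ in each round, then $\overline G\ge-f^*-\nu$. The same number of rounds then gives $E(\hat x)\le\varepsilon+\nu$, so local errors do not accumulate.

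We now return to the setting of [4].

**Corollary 1.** Consider (3) under Assumption 1 and the hypotheses of Proposition 1. Suppose that it has Lagrange multipliers $(\mu^*,\delta^*)$, as is the case when $\bar x$ lies in the relative interior of $X$. Choose
$$R\ge\tfrac2q\big(f(\bar x)-f^*\big)+2W\|\mu^*\|_1,\qquad\text{and put}\qquad\epsilon_N=\frac{R}{e^{(N-1)/(C\kappa)}-1}.$$
After $N\ge2$ rounds,
$$|f(\hat x)-f^*|\le\epsilon_N,\qquad\|e(\hat x)\|_\infty\le\frac{2W\epsilon_N}R,\qquad h(\hat x)\le\frac{2\gamma\epsilon_N}{qR}\mathbf 1 .$$

Suppose in addition that each $f_i$ is $\mu_f$-strongly convex and that $u$ is $l_u$-Lipschitz in the Euclidean norms. Let $x^*$ be the solution of (3), and let $x^t$ be the single response whose price attains $\overline G$. With $\zeta_N=\sqrt{2\epsilon_N/\mu_f}$,
$$\|x^t-x^*\|_2\le\zeta_N,\qquad\|[u(x^t)-\mathbf 1]_+\|_2\le l_u\zeta_N,\qquad|f(x^t)-f^*|\le2Rl_u\zeta_N .$$

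*Proof.* The vector $y^*=(\frac\gamma q\delta^*,W[\mu^*]_+,W[-\mu^*]_+)$ is a multiplier of (1). Since $f^*\le f(\bar x)-\gamma\|\delta^*\|_1$, we have $\|y^*\|_1\le R/2$. Theorem 1 gives $\Gamma\le\epsilon_N$, and (2) yields the first three bounds.

Next, $\underline G\le G(y^*)=-f^*$. Strong convexity and the feasibility of $x^*$ give
$$\tfrac{\mu_f}2\|x^t-x^*\|_2^2\le L(x^*,z^t)-L(x^t,z^t)\le f^*+\overline G\le\Gamma .$$
The distance and violation bounds follow. Finally, $x^t$ minimizes $L(\cdot,z^t)$ and $x^*$ minimizes $L(\cdot,y^*)$. Hence
$$\langle y^*,u(x^*)-u(x^t)\rangle\le f(x^t)-f^*\le\langle z^t,u(x^*)-u(x^t)\rangle .$$
Both $y^*$ and $z^t$ have norm at most $2R$, which gives the last bound. ∎

## V. A Matching Lower Bound

Consider any algorithm, possibly randomized, that knows $X$, $\kappa$ and $R$. It learns about $f_i$ and $u_i$ only through responses $x_i$ and the values $f_i(x_i)$ and $u_i(x_i)$. It may request $N$ responses from each agent at arbitrary prices. Communication is free, and the output may be any point of $X$. An instance includes a fixed rule for choosing among tied responses.

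**Theorem 2.** Let $M\ge\kappa\ge2$ and $0<\varepsilon\le\kappa R/200$. Suppose that the algorithm achieves $E(\hat x)\le\varepsilon$ with probability at least $2/3$ on every instance satisfying Assumptions 1–3. Then
$$N\ge c_0\,\kappa\ln(1+R/\varepsilon)$$
for an absolute constant $c_0>0$. This holds even for linear programs that have a Slater point and a multiplier with $\|y^*\|_1\le R/2$.

*Proof.* Only one agent has nonzero data. Put
$$k=\Big\lfloor\min\Big\{\frac\kappa2,\frac{\kappa R}{200\varepsilon}\Big\}\Big\rfloor\ge1,\qquad\lambda_s=\frac\kappa2\,10^{1-s},\qquad\tau_s=\frac R{8k}\,10^{1-s},\qquad\delta_s=\lambda_s\tau_s .$$
Then $\delta_1>10\varepsilon$. Let $S$ be the largest index with $\delta_S>10\varepsilon$. Set $\beta_{S+1}=0$ and $\beta_s=\beta_{s+1}+\delta_s/2$.

*Step 1: the instance.* Draw independent uniform sign vectors $\sigma^1,\dots,\sigma^S\in\{\pm1\}^k$. Define $c^1=2\tau_1\mathbf 1$ and $c^{s+1}=c^s-\tau_s\sigma^s$. We use four kinds of affine functions on $\mathbb R^k$:

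- the *search functions* $\beta_s+\lambda_s\sigma^s_j(y_j-c^s_j)$, for each level $s\le S$ and each $j\le k$;
- the *guards* $\beta_s-\delta_s\pm\frac14\lambda_s(y_j-c^s_j)$, for $s\le S$ and $j\le k$;
- the *Slater function* $\langle\mathbf 1,y\rangle-R-\delta_1$;
- six constants, of which one, chosen uniformly at random and called *good*, equals $0$, while the other five equal $-\delta_S/5$.

Let $X$ be the standard simplex with one vertex for each function $\varphi$. Give this vertex the cost $-\varphi(0)$ and the vector $u=(\mathbf 1-\nabla\varphi,0_{M-k})$, and extend both linearly.

At this vertex, $-L(x,y)=\varphi(y_1,\dots,y_k)+\sum_{j>k}y_j$. Thus any vertex whose function is largest at $y$ is a valid response. The load is at most $k+\lambda_1\le\kappa$, and the Slater vertex has $u=0$.

Let $y^*=c^{S+1}$, padded with zeros. Its entries lie in $[0,4\tau_1]$, so $\|y^*\|_1\le R/2$. For each $s\le S$,
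$$\|c^{S+1}-c^{s+1}\|_\infty\le\tau_s/9,\qquad\beta_s\le\tfrac{50}{99}\delta_s .$$
At $y^*$, the search functions of level $s$ are therefore at most $\beta_s-\frac89\delta_s$, and the guards are at most $\beta_s-\frac{13}{18}\delta_s$. Hence every function except the good constant is at most $-\delta_S/5$ there. It follows that
$$L(x,y^*)\ge(1-x_{\rm good})\,\delta_S/5\qquad(x\in X).$$

The good vertex is feasible and has cost $0$. So $f^*=0$, and $y^*$ is a multiplier. Since $E(x)\ge L(x,y^*)$, a successful output must have $\hat x_{\rm good}>1/2$.

*Step 2: the responses.* Given a price $y$, examine the levels $s=1,2,\dots$ in order. Within a level, examine the coordinates in decreasing order of $|y_j-c^s_j|$, breaking ties by index. Say that $y$ *guesses* $\sigma^s_j=1$ if $y_j<c^s_j$, and $\sigma^s_j=-1$ otherwise.

Stop at the first wrong guess, say at level $s$. Return the first maximizer among the Slater function, the guards of levels at most $s$, and the examined search functions. This answer depends only on $y$ and the examined signs. If no guess is wrong, return the first maximizer among all the functions.

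We check that the answer after a wrong guess is a true maximizer. The wrongly guessed search function has value $\beta_s+\lambda_s|y_j-c^s_j|$. It therefore dominates the unexamined search functions of level $s$. Put $\omega=\max_{j\le k}|y_j-c^s_j|/\tau_s$. Taking the guards into account, the returned value is at least
$$\beta_s+\delta_s\max\{0,(\omega-4)/4\}.\tag{18}$$

Define $\Phi_l(y)=\beta_l+\lambda_l\max_{j\le k}|y_j-c^l_j|$. All functions of level $l$ are at most $\Phi_l$, and the six constants are at most $\Phi_{S+1}$. Moreover,
$$\Phi_{s+1}(y)\le\beta_s+\delta_s(\omega-4)/10\le\Phi_s(y).$$
The same computation gives $\Phi_{l+1}\le\Phi_l$ at every level. Hence all later functions and all six constants are at most (18), as required.

*Step 3: counting.* A sign examined for the first time is guessed wrongly with conditional probability $1/2$. Each query therefore examines at most two new signs in expectation.

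Let $\mathcal A$ be the event that some query makes no wrong guess. On $\mathcal A$, all $kS$ signs have been examined, so Markov's inequality gives $\Pr(\mathcal A)\le2N/(kS)$.

Until $\mathcal A$ occurs, the run does not depend on which constant is good. The output gives weight above $1/2$ to at most one vertex, so the probability of succeeding without $\mathcal A$ is at most $1/6$. Thus $2/3\le2N/(kS)+1/6$, that is,
$$N\ge kS/4 .$$

If $\varepsilon\ge R/100$, then $k\ge\kappa R/(400\varepsilon)$ and $S\ge1$. Otherwise, $k\ge\kappa/4$ and $S\ge\max\{1,\log_{100}(R/(80\varepsilon))\}$. In both cases, $kS$ is at least an absolute constant times $\kappa\ln(1+R/\varepsilon)$. ∎

**Remark 2.** The exponent in Proposition 1 is also sharp. Repeat the construction with any $k$ and with $\lambda_s=10^{1-s}$. Then $u\ge0$, so the instance is a packing program. For $h=u-\mathbf 1$ we can take $\gamma=1$ and $\rho^q\le k+2^q$. The proof gives $N\ge\frac k4\log_{100}\frac{R}{80k\varepsilon}$. For each fixed $q$, the factor $(\rho/\gamma)^q$ in front of $\ln(1/\varepsilon)$ is therefore necessary.

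## VI. Conclusions

The number of price updates needed for a convex CCP is $\Theta(\kappa\ln(1+R/\varepsilon))$ once there are at least $\kappa$ constraints. The total load thus takes the place of the dimension in the classical cutting-plane bound. In particular, a Slater margin and bounded variation suffice for a linear rate that does not depend on the number of inequalities. Strong convexity is used only to replace the averaged output by a single response.

These are complexity results. The constant is large, and the root must compute centers of log-concave measures. The lower bound concerns responses, and it does not show that the $2D$ neighbor exchanges per round or the message length are optimal. It remains open whether the same rate can be attained with inexpensive updates and a single neighbor exchange per local solve.

## References

[1] G. B. Dantzig and P. Wolfe, "Decomposition principle for linear programs," *Oper. Res.*, vol. 8, 1960.

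[2] A. Falsone and M. Prandini, "Augmented Lagrangian tracking for distributed optimization with equality and inequality coupling constraints," *Automatica*, vol. 157, 2023.

[3] X. Wu, H. Wang, and J. Lu, "Distributed optimization with coupling constraints," *IEEE Trans. Autom. Control*, vol. 68, 2023.

[4] C. Qiu, Y. Qian, Z. Lin, and Y. A. Shamash, "An accelerated distributed optimization with equality and inequality coupling constraints," arXiv:2511.19708, 2025.

[5] I. Necoara and V. Nedelcu, "On linear convergence of a distributed dual gradient algorithm for linearly constrained separable convex problems," arXiv:1406.3720, 2014.

[6] D. Yarmoshik, N. T. Nguyen, A. Rogozin, and A. Gasnikov, "Decentralized optimization with mixed affine constraints," arXiv:2602.04479, 2026.

[7] H. Yu and M. J. Neely, "On the convergence time of dual subgradient methods for strongly convex programs," arXiv:1503.06235, 2015.

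[8] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[9] M. Obozov and A. Gasnikov, "Optimal oracle complexity across all dimensions with quadratic work per iteration," arXiv:2612.37288, 2026.

[10] Y. Xu, "First-order methods for problems with O(1) functional constraints can have almost the same convergence rate as for unconstrained problems," arXiv:2010.02282, 2020.

[11] S. A. Plotkin, D. B. Shmoys, and É. Tardos, "Fast approximation algorithms for fractional packing and covering problems," *Math. Oper. Res.*, vol. 20, 1995.

[12] P. Klein and N. E. Young, "On the number of iterations for Dantzig–Wolfe optimization and packing-covering approximation algorithms," *SIAM J. Comput.*, vol. 44, 2015.

[13] B. Bullins, C. Guzmán, D. Martínez-Rubio, and M. Molina, "The first-order oracle complexity of Lipschitz convex optimization in nondual settings," arXiv:2609.20687, 2026.

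[14] T. Loginov *et al.*, "The complexity of convex optimization with mismatched geometry," arXiv:2609.32910, 2026.

[15] D. Martínez-Rubio, B. Bullins, C. Guzmán, and M. Molina, "Near-optimal acceleration for smooth $\ell_p/\ell_q$ nondual convex first-order oracle optimization," arXiv:2609.21880, 2026.

[16] C. Lemaréchal, A. Nemirovskii, and Y. Nesterov, "New variants of bundle methods," *Math. Program.*, vol. 69, 1995.

[17] E. Ndiaye, O. Fercoq, A. Gramfort, and J. Salmon, "Gap safe screening rules for sparsity enforcing penalties," *J. Mach. Learn. Res.*, vol. 18, 2017.

[18] K. L. Clarkson, "Las Vegas algorithms for linear and integer programming when the dimension is small," *J. ACM*, vol. 42, 1995.

[19] R. Gilad-Bachrach, A. Navot, and N. Tishby, "Bayes and Tukey meet at the center point," in *Proc. COLT*, 2004.

[20] J. Langford and J. Shawe-Taylor, "PAC-Bayes & margins," in *Proc. NIPS*, 2002.

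[21] J. Misra and D. Gries, "Finding repeated elements," *Sci. Comput. Program.*, vol. 2, 1982.

[22] P. K. Agarwal *et al.*, "Mergeable summaries," *ACM Trans. Database Syst.*, vol. 38, 2013.

[23] G. Braun, C. Guzmán, and S. Pokutta, "Lower bounds on the oracle complexity of nonsmooth convex optimization via information theory," *IEEE Trans. Inf. Theory*, vol. 63, 2017.

[24] L. Lovász and S. Vempala, "The geometry of logconcave functions and sampling algorithms," *Random Struct. Algorithms*, vol. 30, 2007.

[25] D. Bertsimas and S. Vempala, "Solving convex programs by random walks," *J. ACM*, vol. 51, 2004.

[26] J. D. Esary, F. Proschan, and D. W. Walkup, "Association of random variables, with applications," *Ann. Math. Statist.*, vol. 38, 1967.
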